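\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newcommand{\ex}{{\mathsf E}}
\newcommand{\ts}{{\mathtt T}}
\newcommand{\F}{\mathcal F}
\newcommand{\DReg}{\mathrm{D\text{-}Reg}(T)}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Regret Bound for Nonparametric\\
Learning and Earning with One-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller in a changing market often has to set prices from one noisy revenue figure per period. Yang, Xu, Hu, and Hu (2026) treat this problem with a policy that combines mirror ascent, restarts, and exponential weighting. Their main theorem bounds its dynamic regret, and their proof analyzes the three layers in turn. We prove that theorem, with a smaller bound, by a one-period estimate that uses none of the layers. This is possible because the theorem's noise condition makes the bound valid however the base prices are chosen. The same condition keeps the bound at least linear in the horizon $T$. We therefore give a second short proof, which removes the condition. It yields the intended rate $T^{7/9}V_T^{1/3}$ for the unchanged policy, where $V_T$ is the variation budget, and needs only a variance bound on the noise.
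\end{abstract}

\section{Introduction}\label{sec:intro}

In dynamic pricing with unknown demand, each posted price both earns revenue and serves as an experiment \citep{denBoer2015}. When demand drifts, old experiments lose their value, and the seller must decide how quickly to forget them. The right pace depends on how far the optimal price moves, which the seller seldom knows.

\citet{Yang2026}, henceforth YXHH, study this problem for smooth concave revenue functions. Their policy perturbs a base price and estimates the gradient from the resulting revenue. It feeds the estimate to several restarted copies of mirror ascent and averages the copies with exponential weights. Their main result (YXHH, Theorem~2) bounds the dynamic regret when the variation budget is unknown. Its proof builds auxiliary revenue functions, derives a static regret bound, sums it over batches, selects a batch size from a grid, and controls the weights through sub-Gaussian moment generating functions.

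In this paper, we prove the theorem without any of these steps. Among its hypotheses is the \emph{noise condition}
\begin{equation}\label{eq:noise}
2B_r\sqrt T\le\sigma_\xi,
\end{equation}
where $B_r$ bounds the expected revenue and $\sigma_\xi$ is the noise parameter. The gradient estimate is the observed revenue times a vector of length at most $B_v/\delta$, where $\delta$ is the perturbation size. Its conditional mean therefore has length at most $B_rB_v/\delta$. The base prices lie in a set of diameter $\sqrt d$. By concavity, the regret apart from bias and perturbation costs is at most
\[
T\cdot\sqrt d\cdot\frac{B_rB_v}{\delta}\;\le\;\frac12\cdot\frac{\sigma_\xi B_v\sqrt{dT}}{\delta}.
\]
This is less than half of the second term in the bound of YXHH, and their third term covers the bias and perturbation costs. That is the whole argument (Theorem~\ref{thm:main}).

The argument also shows a limitation of the statement. Under \eqref{eq:noise} the bound holds for a seller who never learns, so it cannot deliver the rate $O(\mathrm{poly}(d)T^{7/9}V_T^{1/3})$ that YXHH draw from it. That rate is nonetheless correct. We prove it for the same algorithm and parameters, without \eqref{eq:noise}, by adding two telescoping sums to the one-period estimate (Theorem~\ref{thm:free}). The first sum also gives the YXHH bound for a known budget. All proofs are self-contained.

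\textbf{Organization}:
Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:problem} gives the model and the one-period estimate. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown budgets, and Section~\ref{sec:conclu} concludes. Proofs are in the E-Companion. The main theorem depends only on Lemma~\ref{lem:one}.

\textbf{Notation}:
We write $\|\cdot\|$ for the Euclidean norm, $x^\ts y$ for the inner product, and $\mathcal K^\circ$ for the interior of $\mathcal K$. Relations between random variables hold almost surely.

\section{Related Literature}\label{sec:lit}

Two lines of work are relevant. The first concerns learning under a budget on environmental change. \citet{Keskin2017} study pricing with drifting linear demand. \citet{Besbes2015} turn static regret bounds into dynamic ones by restarting, and our batch argument is theirs. Measuring change by the length of a comparator path goes back to \citet{Zinkevich2003}.

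The second concerns online and bandit convex optimization. One-point gradient estimates were used there by \citet{Flaxman2005}. The bias--variance description of an estimate, and the calculation in Lemma~\ref{lem:one}, appear in \citet{Hu2016}. The mirror step inequality is that of \citet{Beck2003}. \citet{Zhang2018} combine experts that share one gradient, with the initial weights used below. \citet{Zhao2021} carry this design over to noiseless one-point feedback, and the YXHH proof builds on theirs. \citet{Liu2025} treat noisy feedback with other algorithms. To control the weights we use the standard exponential weights argument \citep{CBL2006}, applying the lemma of \citet{Hoeffding1963} to the realized range of the gains. Bounds in terms of realized ranges are also used by \citet{deRooij2014} and by \citet{Aggarwal2026}. The latter aggregates restarted learners under unbiased heavy-tailed gradient noise and is the closest in method to Theorem~\ref{thm:free}.

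We claim none of these tools. The ceiling ``gradient bound times diameter times horizon'' is likewise well known \citep[e.g.,][Section~3]{Aggarwal2026}. Our contributions are the observation that \eqref{eq:noise} reduces the YXHH theorem to such a ceiling, and the removal of \eqref{eq:noise} for their algorithm. We know of no earlier proof of that theorem other than the original.

\section{Problem Formulation}\label{sec:problem}

We use the model of YXHH. A seller prices $d$ products in periods $t=1,\dots,T$, with prices in a convex body $\mathcal K\subset\mathbb R^d_+$. The expected revenue functions $r_t$ are fixed in advance. Posting $\tilde x_t$ returns the single observation $r_t(\tilde x_t)+\xi_t$.

\begin{assumption}[Revenue Function]\label{asp:rf}
Each $r_t$ is concave and has an $L$-Lipschitz gradient on $\mathcal K$. It attains its maximum at a point $x_t^*$ of a fixed convex body $\Theta\subset\mathcal K^\circ$ of diameter $\sqrt d$.
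\end{assumption}

The variation budget $V_T\in[\sqrt d,\sqrt d\,T]$ satisfies $\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|\le V_T$. Put
\[
\DReg=\sum_{t=1}^T\ex\bigl[r_t(x_t^*)-r_t(\tilde x_t)\bigr],\qquad
B_r=\sup_{t,\;x\in\Theta}|r_t(x)|,\qquad
C_r=\sup_{t,\;x\in\Theta}\|\nabla r_t(x)\|^2.
\]

Let $\F_t$ be the history before the perturbation of period $t$ is drawn. A \emph{one-point policy} with perturbation size $\delta>0$ chooses an $\F_t$-measurable base price $x_t\in\Theta$ by any rule. It then draws random vectors $\tilde U_t,\bar U_t\in\mathbb R^d$ and forms the posted price and gradient estimate
\begin{equation}\label{eq:G}
\tilde x_t=x_t+\delta\tilde U_t,\qquad
G_t=\frac{r_t(\tilde x_t)+\xi_t}{\delta}\,\bar U_t.
\end{equation}
Write $g_t=\ex[G_t\mid\F_t]$, and let $\F_t^+$ be generated by $\F_t$, $\tilde U_t$, and $\bar U_t$.\footnote{YXHH set $G_t=0$ in terminal periods, where the estimate is never used. This changes no price. Our upper bounds and their proofs hold under either convention, since the two moment bounds that we derive from \eqref{eq:G} are trivial when $G_t=0$.}

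\begin{assumption}[Perturbation]\label{asp:ut}
For all $t$, $\tilde x_t\in\mathcal K$, $\ex[\tilde U_t\mid\F_t]=0$, and $\ex[\|\tilde U_t\|^2\mid\F_t]\le C_u$.
\end{assumption}

\begin{assumption}[Bias--Variance]\label{asp:bv}
For all $t$, $\|\nabla r_t(x_t)-g_t\|\le C_1\delta^p$ and $\ex[\|G_t-g_t\|^2\mid\F_t]\le C_2\delta^{-q}$, where $C_1,C_2,p,q>0$.
\end{assumption}

\begin{assumption}[Feedback]\label{asp:fb}
For all $t$, $\|\bar U_t\|\le B_v$, $\ex[\xi_t\mid\F_t^+]=0$, and $\ex[\xi_t^2\mid\F_t^+]\le\sigma_\xi^2$, where $B_v,\sigma_\xi>0$. Moreover,
\begin{equation}\label{eq:Br}
|r_t(\tilde x_t)|\le B_r.
\end{equation}
\end{assumption}

YXHH assume $\ex[e^{\lambda\xi_t}\mid\F_t^+]\le e^{\lambda^2\sigma_\xi^2/2}$ for all real $\lambda$. Expanding at $\lambda=0$ gives our two conditions on $\xi_t$. Inequality \eqref{eq:Br} is used without comment in their bound on the meta regret. It is automatic when prices and demands are nonnegative, because then $0\le r_t(\tilde x_t)\le r_t(x_t^*)\le B_r$. Proposition~\ref{pps:signed} treats signed functions for which it fails.

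Throughout, we abbreviate
\[
\beta_\delta=C_1\delta^p\sqrt d+\frac{LC_u}{2}\delta^2,\qquad
\Gamma_\delta=\sqrt{2C_1^2\delta^{2p}+C_2\delta^{-q}+2C_r}.
\]
The first quantity is the cost per period of bias and perturbation, in the following sense.

\begin{lemma}\label{lem:one}
Under Assumptions~\ref{asp:rf}--\ref{asp:bv}, every one-point policy satisfies, for all $t$ and all $u\in\Theta$,
\[
\ex\bigl[r_t(u)-r_t(\tilde x_t)\mid\F_t\bigr]\le g_t^\ts(u-x_t)+\beta_\delta.
\]
\end{lemma}

The proof is in Section~\ref{ec:3} of the E-Companion.

\section{Known $V_T$: Restarting Mirror Ascent}\label{sec:known}

Let $\psi$ be differentiable and $\alpha$-strongly convex on $\Theta$. Put $B_\psi(x,y)=\psi(x)-\psi(y)-\nabla\psi(y)^\ts(x-y)$ and $B=\sup_{x,y\in\Theta}B_\psi(x,y)$. Split the horizon into $\lceil T/\tau\rceil$ consecutive batches. Batch $b$ has length $\tau_b=\tau$, except that the last may be shorter.

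\begin{algorithm}[ht]
\caption{Restarting Mirror Ascent (YXHH)}\label{alg:restart}
\KwIn{batch size $\tau$; step sizes $\eta_b$; estimates $G_1,G_2,\dots$, received one at a time}
In the first period $t$ of each batch, take any $y_t\in\Theta$\;
Within batch $b$, set $y_{t+1}=\argmax_{y\in\Theta}\{\eta_bG_t^\ts y-B_\psi(y,y_t)\}$\;
\end{algorithm}

We allow the iterates $y_t$ to differ from the base prices $x_t$, so that one statement serves both this section and Section~\ref{sec:free}. Its proof is in Section~\ref{ec:4}.

\begin{proposition}\label{pps:restart}
Suppose Assumptions~\ref{asp:rf}--\ref{asp:bv} hold for a one-point policy that uses perturbation size $\delta_b$ in batch $b$. Run Algorithm~\ref{alg:restart} on its estimates. If every $r_t$ is $L_r$-Lipschitz on $\Theta$, then
\[
\DReg\le\sum_{b=1}^{\lceil T/\tau\rceil}\left(\frac{B}{\eta_b}+\frac{\tau_b\eta_b\Gamma_{\delta_b}^2}{2\alpha}+\tau_b\beta_{\delta_b}\right)+L_r\tau V_T+\sum_{t=1}^T\ex\bigl[G_t^\ts(y_t-x_t)\bigr].
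\]
\end{proposition}

A seller who knows $V_T$ can tune $\tau$ and take $x_t=y_t$. The last sum then vanishes, and since $\tau_b\le\tau$ we recover Theorem~1 of YXHH.

\section{Unknown $V_T$: Weighting the Restart Schedules}\label{sec:unknown}

For an unknown budget, YXHH run Algorithm~\ref{alg:hedge}. To state it and its bound, put
\[
M=\frac{\sigma_\xi B_v\sqrt{dT}}{\delta},\qquad
m=\left(\frac{\sqrt d\,T}{V_T}\right)^{2/3}\in[1,T^{2/3}].
\]

\begin{algorithm}[ht]
\caption{Exponential Weighting over Restart Schedules (YXHH)}\label{alg:hedge}
Set $N=\lceil\log_2\lceil T^{2/3}\rceil\rceil+1$ and $\varepsilon=1/M$\;
For $i=1,\dots,N$, let expert $i$ run Algorithm~\ref{alg:restart} with batch size $\tau^{(i)}=2^{i-1}$ and step size $\eta^{(i)}=\sqrt{2\alpha B/(\Gamma_\delta^2\tau^{(i)})}$. Call its iterates $x_t^{(i)}$, and set $w_1^{(i)}=\frac{N+1}{N\,i(i+1)}$\;
\For{$t=1,\dots,T$}{
Take $x_t=\sum_iw_t^{(i)}x_t^{(i)}$, post $\tilde x_t$, and pass the estimate $G_t$ of \eqref{eq:G} to every expert\;
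Set $w_{t+1}^{(i)}\propto w_t^{(i)}\exp(\varepsilon G_t^\ts x_t^{(i)})$, normalized to sum to one\;
}
\end{algorithm}

\subsection{The Main Theorem}\label{sec:main}

Inequality \eqref{eq:YXHH} below is Theorem~2 of YXHH with its printed constants. Their additional hypothesis $T\ge14$ is not needed. The results of this section are proved in Section~\ref{ec:5}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asp:rf}--\ref{asp:fb} hold and $2B_r\sqrt T\le\sigma_\xi$. Then every one-point policy satisfies
\begin{equation}\label{eq:short}
\DReg\le\frac M2+\beta_\delta T.
\end{equation}
In particular, Algorithm~\ref{alg:hedge} satisfies
\begin{align}
\DReg\le{}&\left(4d^{-1/3}\Gamma_\delta\sqrt{B/\alpha}+2d^{1/3}\bigl(C_1\delta^p+\sqrt{C_r}\bigr)\right)T^{2/3}V_T^{1/3}\notag\\
&+M\Bigl(1+2\ln\bigl(\log_2\lceil m\rceil+2\bigr)\Bigr)+\left(2C_1\delta^p\sqrt d+\frac{LC_u}{2}\delta^2\right)T.\label{eq:YXHH}
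\end{align}
\end{theorem}

The next proposition explains why we made \eqref{eq:Br} explicit. It matters only for functions that take negative values, and no other result depends on it.

\begin{proposition}\label{pps:signed}
Keep the hypotheses of Theorem~\ref{thm:main} except \eqref{eq:Br}.
\begin{enumerate}
\item[(a)] If $\delta\le2\sqrt d\,B_v$, every one-point policy still satisfies \eqref{eq:YXHH}.
\item[(b)] Without this restriction, Algorithm~\ref{alg:hedge} can violate \eqref{eq:YXHH}, even for $T\ge14$.
\end{enumerate}
\end{proposition}

Part (a) covers smoothing on the unit sphere ($B_v=d$) and random sign perturbations ($B_v=\sqrt d$) for every $\delta\le2$. The example for part (b) is artificial, but it shows that no proof can simply omit \eqref{eq:Br}.

\subsection{Removing the Noise Condition}\label{sec:free}

Condition \eqref{eq:noise} forces $M\ge2\sqrt d\,B_rB_vT/\delta$. For fixed $B_r$ and $B_v$ and for $\delta\le1$, the right-hand side of \eqref{eq:YXHH} is thus at least linear in $T$. A sublinear rate needs a bound that stays valid as $T$ grows with $\sigma_\xi$ fixed.

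\begin{theorem}\label{thm:free}
Under Assumptions~\ref{asp:rf}--\ref{asp:fb}, for every $T\ge1$, Algorithm~\ref{alg:hedge} satisfies
\begin{align*}
\DReg\le{}&\left(3d^{-1/6}\Gamma_\delta\sqrt{B/\alpha}+d^{1/3}\sqrt{C_r}\right)T^{2/3}V_T^{1/3}\\
&+M\left(\frac{1+B_r^2/\sigma_\xi^2}{8}+2\ln(\log_2m+2)\right)+\beta_\delta T.
\end{align*}
\end{theorem}

If $B_r^2\le7\sigma_\xi^2$, every coefficient here is at most its counterpart in \eqref{eq:YXHH}, except possibly $3d^{-1/6}$ against $4d^{-1/3}$. The printed exponent $-1/3$ appears to be a slip. The YXHH derivation evaluates $T/\sqrt m=d^{-1/6}T^{2/3}V_T^{1/3}$ and so yields $4d^{-1/6}$. Theorem~\ref{thm:main} shows that the printed inequality is true all the same.

\begin{corollary}\label{crl:rate}
In Theorem~\ref{thm:free}, let $p=q=2$ and $\delta=C_\delta T^{-1/9}$ for a constant $C_\delta>0$. Suppose $L$, $C_u$, $C_1$, $C_2$, $C_r$, $B/\alpha$, $B_v$, $\sigma_\xi$, and $B_r^2/\sigma_\xi$ are bounded by a polynomial in $d$, uniformly in $T$. Then $\DReg=O(\mathrm{poly}(d)\,T^{7/9}V_T^{1/3})$.
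\end{corollary}

\section{Conclusion}\label{sec:conclu}

The main theorem of YXHH follows from smoothness, concavity, and a bound on the mean of the gradient estimate. Restarts and weights enter only when the noise condition is dropped. Each then contributes one telescoping sum, and the policy attains the rate its authors intended. We make no claim that this rate is optimal.

\appendix
\begin{center}\Large E-Companion\end{center}

\section{Technical Supplements for Section~\ref{sec:problem}}\label{ec:3}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Smoothness gives $r_t(\tilde x_t)\ge r_t(x_t)+\delta\nabla r_t(x_t)^\ts\tilde U_t-\frac L2\delta^2\|\tilde U_t\|^2$. By Assumption~\ref{asp:ut},
\begin{equation}\label{eq:smooth}
\ex\bigl[r_t(x_t)-r_t(\tilde x_t)\mid\F_t\bigr]\le\frac{LC_u}{2}\delta^2.
\end{equation}
Concavity, the bias bound, and $\|u-x_t\|\le\sqrt d$ give
\[
r_t(u)-r_t(x_t)\le\nabla r_t(x_t)^\ts(u-x_t)\le g_t^\ts(u-x_t)+C_1\delta^p\sqrt d.
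\]
Add the two displays.
\end{proof}

\section{Technical Supplements for Section~\ref{sec:known}}\label{ec:4}

\begin{proof}[Proof of Proposition~\ref{pps:restart}]
Fix a batch $b$ and write $\eta=\eta_b$ and $\delta=\delta_b$. Let $u$ be the maximizer $x_t^*$ of its first period, and let $V_b$ be the length of the path of maximizers within the batch. For $t$ in the batch we have $r_t(x_t^*)-r_t(u)\le L_rV_b$. Since $x_t$ is $\F_t$-measurable, Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:split}
\ex\bigl[r_t(x_t^*)-r_t(\tilde x_t)\bigr]\le L_rV_b+\beta_\delta+\ex\bigl[G_t^\ts(u-y_t)\bigr]+\ex\bigl[G_t^\ts(y_t-x_t)\bigr].
\end{equation}
Let $y_t^+$ be the mirror step from $y_t$, so that $y_t^+=y_{t+1}$ unless $t$ ends the batch. Its first-order optimality condition reads
\[
\eta G_t^\ts(u-y_t^+)\le\bigl(\nabla\psi(y_t^+)-\nabla\psi(y_t)\bigr)^\ts(u-y_t^+)=B_\psi(u,y_t)-B_\psi(u,y_t^+)-B_\psi(y_t^+,y_t).
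\]
Young's inequality and strong convexity give $\eta G_t^\ts(y_t^+-y_t)\le\eta^2\|G_t\|^2/(2\alpha)+B_\psi(y_t^+,y_t)$. Adding these and telescoping over the batch,
\[
\sum_tG_t^\ts(u-y_t)\le\frac B\eta+\frac{\eta}{2\alpha}\sum_t\|G_t\|^2.
\]
By Assumption~\ref{asp:bv}, $\ex\|G_t\|^2\le C_2\delta^{-q}+(C_1\delta^p+\sqrt{C_r})^2\le\Gamma_\delta^2$. Now sum \eqref{eq:split} over all periods and use $\sum_bV_b\le V_T$.
\end{proof}

\section{Technical Supplements for Section~\ref{sec:unknown}}\label{ec:5}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\ex[\xi_t\mid\F_t^+]=0$, we have $g_t=\delta^{-1}\ex[r_t(\tilde x_t)\bar U_t\mid\F_t]$, and so $\|g_t\|\le B_rB_v/\delta$. Apply Lemma~\ref{lem:one} with $u=x_t^*$, sum over $t$, and use $B_rT\le\sigma_\xi\sqrt T/2$:
\[
\DReg\le\frac{\sqrt d\,B_vB_rT}{\delta}+\beta_\delta T\le\frac M2+\beta_\delta T.
\]
This is \eqref{eq:short}. The three terms of \eqref{eq:YXHH} are at least $0$, $M$, and $\beta_\delta T$, respectively.
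\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $i=\lfloor\log_2m\rfloor+1\le N$, so that $\tau=\tau^{(i)}$ satisfies $m/2<\tau\le m\le T$. For $\eta=\eta^{(i)}$, both $B/(\tau\eta)$ and $\eta\Gamma_\delta^2/(2\alpha)$ equal $\Gamma_\delta\sqrt{B/(2\alpha\tau)}$. There are at most $2T/\tau$ batches. Proposition~\ref{pps:restart} with $y_t=x_t^{(i)}$ and $L_r=\sqrt{C_r}$ therefore gives
\begin{equation}\label{eq:expert}
\DReg\le3\Gamma_\delta\sqrt{B/\alpha}\,\frac{T}{\sqrt m}+\sqrt{C_r}\,mV_T+\beta_\delta T+\sum_{t=1}^T\ex z_t^{(i)},
\qquad z_t^{(j)}:=G_t^\ts\bigl(x_t^{(j)}-x_t\bigr).
\end{equation}

Fix a sample path and let $f_t(\lambda)=\ln\sum_jw_t^{(j)}\exp(\lambda z_t^{(j)})$. Then $f_t(0)=0$, and $f_t'(0)=0$ by the definition of $x_t$. The second derivative is the variance of the numbers $z_t^{(j)}$ under a probability vector. These numbers lie in an interval of length $\sqrt d\,\|G_t\|$, so $f_t''\le d\|G_t\|^2/4$. By the weight update and Taylor's theorem,
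\[
\varepsilon z_t^{(i)}=\ln\frac{w_{t+1}^{(i)}}{w_t^{(i)}}+f_t(\varepsilon)\le\ln\frac{w_{t+1}^{(i)}}{w_t^{(i)}}+\frac{\varepsilon^2d}{8}\|G_t\|^2.
\]
The logarithms telescope, with $w_{T+1}^{(i)}\le1$ and $w_1^{(i)}\ge(i+1)^{-2}$. Assumption~\ref{asp:fb} gives $\ex\|G_t\|^2\le B_v^2(B_r^2+\sigma_\xi^2)/\delta^2$. As $\varepsilon=1/M$, we obtain
\[
\sum_{t=1}^T\ex z_t^{(i)}\le M\left(2\ln(i+1)+\frac{1+B_r^2/\sigma_\xi^2}{8}\right).
\]
Insert this in \eqref{eq:expert}, and use $i+1\le\log_2m+2$, $T/\sqrt m=d^{-1/6}T^{2/3}V_T^{1/3}$, and $mV_T=d^{1/3}T^{2/3}V_T^{1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:rate}]
Up to factors polynomial in $d$, we have $\Gamma_\delta=O(T^{1/9})$ and $\beta_\delta=O(T^{-2/9})$, and the middle term of Theorem~\ref{thm:free} is $O(T^{11/18}\ln\ln T)$. The claim follows because $V_T\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pps:signed}]
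(a) Both $x_t^*$ and $x_t$ lie in $\Theta$, so \eqref{eq:smooth} gives $\DReg\le2B_rT+LC_u\delta^2T/2$. Moreover, $2B_rT\le\sigma_\xi\sqrt T\le2M\le(1+2\ln2)M$.

(b) \emph{The instance.} Fix $d=1$, $T=10^9$, and $\delta=1/2$, and let $R\ge2$ be a parameter. After a translation of the price axis, take $\Theta=[-\frac12,\frac12]$ and $\mathcal K=[-R-1,R+1]$. Let $r_t(x)=-x^2/2$ and $\xi_t=0$. Let $\tilde U_t=\pm2R$ with independent fair signs, and let $\bar U_t=x_t/\tilde x_t^2$. Then $G_t=-x_t$ is the exact gradient. We have $B_r=1/8$ and $C_r=1/4$, and all hypotheses except \eqref{eq:Br} hold with
\[
L=V_T=1,\quad C_u=4R^2,\quad C_1\delta^p=\tfrac1{32},\quad C_2\delta^{-q}=6,\quad\sigma_\xi=\tfrac14\sqrt T,\quad B_v=\tfrac12\bigl(R-\tfrac12\bigr)^{-2}.
\]
As $R\to\infty$, we have $M\to0$ and $\varepsilon\to\infty$. Define the regularizer by
\[
\psi'(x)=x+\sgn(x)\max\bigl\{0,\,1-R(\tfrac12-|x|)\bigr\}.
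\]
We may take $\alpha=1$, and then $B\le3$, $6\le\Gamma_\delta^2\le7$, and $\eta^{(j)}\le1$. A mirror step adds $\eta^{(j)}G_t$ to $\psi'(x_t^{(j)})$ and clips the result to $[-\frac32,\frac32]$. Let expert~1 begin every batch at $\frac12$, and let the others begin every batch at $-\frac12$. The base prices are then deterministic, with $x_1=1/(2N)$.

\emph{The trajectory.} We claim that, as $R\to\infty$, each $x_t^{(j)}$ tends to the starting endpoint of expert $j$, and $x_t\to(-1)^{t-1}/2$ for $t\ge2$. Suppose this holds through period $t$; the case $t=1$ is immediate. Put $S_k=\sum_{s\le k}G_s$, with $S_0=0$. For $1\le k\le t$, the sum $S_k$ tends to $-1/(2N)$ if $k$ is odd, and to $1/2-1/(2N)$ if $k$ is even. For large $R$, any two of $S_0,\dots,S_t$ thus differ by less than~1.

It follows that each expert's value of $\psi'$ has moved by less than~1 since it was last at its starting endpoint. This places $x_{t+1}^{(j)}$ within $1/R$ of that endpoint. The score $\sum_{s\le t}G_sx_s^{(j)}$ tends to $\frac12\lim S_t$ for $j=1$ and to $-\frac12\lim S_t$ otherwise. Since $\lim S_t$ has sign $(-1)^t$ and $\varepsilon\to\infty$, the weights concentrate on the experts at $(-1)^t/2$. This proves the claim.

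\emph{The comparison.} The regret equals $\sum_tx_t^2/2+TR^2/2$. Subtract $TR^2/2=LC_u\delta^2T/2$ from both sides of \eqref{eq:YXHH} and let $R\to\infty$. The left side has limit at least $(T-1)/8$. The right side has limit superior at most $20T^{2/3}+T/16$, which is smaller. Hence \eqref{eq:YXHH} fails for large $R$.

Under the convention $G_T=0$, move the peak of $r_T$ to $\lim x_T$, so that Assumption~\ref{asp:bv} holds in period $T$ for large $R$. Then $B_r=1/2$ and $C_r=1$, and we take $\sigma_\xi=\sqrt T$. The trajectory argument is unchanged, and the final comparison becomes $(T-2)/8>23T^{2/3}+T/16$, which also holds.
\end{proof}

\end{document}
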